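\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}_{+}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vzero}{\bm{0}}

\title{Computing Proximity Operators of Norm Ratios in Nearly Linear Time, with Sharp Bounds for Powers of $\ell_1/\ell_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WRD procedure of Jia, Prater-Bennette and Shen reduces the proximity operator of a scale and signed permutation invariant function to a nonconvex problem on the sphere, called the $\vw$-step. We solve this step globally for every function $(\ell_a/\ell_b)^p$ with real exponents $0<a<b<\infty$ and $p>0$. A point within $\varepsilon$ of the optimal value is found at a cost that is nearly linear in the dimension $n$ and polylogarithmic in $1/\varepsilon$. This covers the whole family of effective sparsity measures. For $(\ell_1/\ell_2)^p$ with rational $p$, we determine the complexity of computing a proximal point exactly: it is $\Theta(n)$ if $p\ge2$ and $\Theta(n\log n)$ if $0<p<2$. Thus the cost of sorting can be avoided for $(\ell_1/\ell_2)^2$ but not for $\ell_1/\ell_2$.
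\end{abstract}

\noindent\textbf{Keywords:} proximity operator, ratio of norms, effective sparsity, global optimization, lower bounds

\noindent\textbf{MSC Classification:} 90C26, 90C32, 90C60, 65K05

\section{Introduction}
This paper studies the cost of computing the proximity operator of a ratio of two norms, with a guarantee of global optimality. For $0<a<b<\infty$ and $p>0$, let
$$
h_{a,b,p}(\vu)=\left(\frac{\|\vu\|_a}{\|\vu\|_b}\right)^p\quad(\vu\neq\vzero),\qquad h_{a,b,p}(\vzero)=0,
$$
where $\|\vu\|_a=(\sum_i|u_i|^a)^{1/a}$, also when $a<1$. Rescaling $\vu$, permuting its entries or changing their signs does not affect this function. The family contains two standard groups of sparsity measures:
\begin{itemize}
\item the powers $h_p:=h_{1,2,p}$ of $\ell_1/\ell_2$, used for $p=1,2$ in signal and image recovery \cite{JPS2,Rahimi};
\item the effective sparsity measures $(\|\cdot\|_q/\|\cdot\|_1)^{q/(1-q)}$, $q\in(0,\infty)\setminus\{1\}$, of \cite{Lopes}.
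\end{itemize}

For such a function $f$, a point $\vx\in\R^n$ and $\rho>0$, the set $\prox_{\frac1\rho f}(\vx)$ consists of the global minimizers of
$$
F(\vu)=\frac\rho2\|\vu-\vx\|_2^2+f(\vu).
$$
Jia, Prater-Bennette and Shen \cite[Theorem 2.3]{JPS} showed that a minimizer is obtained in three steps. The $\vw$-step minimizes $G(\vw)=f(\vw)-\frac\rho2\langle\vx,\vw\rangle^2$ over unit vectors, the $r$-step sets $r=\langle\vx,\vw\rangle$, and the $d$-step chooses between $r\vw$ and $\vzero$. Their theorem leaves the $\vw$-step as a nonconvex problem of dimension $n-1$.

For $h_2$, they solved this problem by finitely many eigenvector computations. For $h_1$, they proposed a projected gradient method, whose limit is not shown to be a global minimizer. Tao \cite{Tao} had earlier given a formula for the proximity operator of $h_1$ in terms of the unknown support size. More recently, Shen and Song \cite{ShenSong} computed it exactly by solving a quartic equation for each support size, in linear time after sorting. All these methods concern $(a,b)=(1,2)$, and all of them sort the input.

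We strengthen these results in two directions.
\begin{itemize}
\item \emph{All ratios.} For all real $0<a<b<\infty$ and $p>0$, the $\vw$-step for $h_{a,b,p}$ reduces to a nearly linear number of polynomial problems in a bounded number of variables. A point with $F(\vu)\le\min F+\varepsilon$ is computed in
$$
O\big(n\log^{C_0}(2+n+\rho\|\vx\|_2^2+1/\varepsilon)\big)
$$
operations for every input, where $C_0$ is an absolute constant (Theorem~\ref{thm:main}).
\item \emph{Optimal complexity for $h_p$.} For rational $p$, computing an exact proximal point of $h_p$ takes $\Theta(n)$ operations if $p\ge2$, and $\Theta(n\log n)$ operations if $0<p<2$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound for $p=1$ is that of \cite{ShenSong}. Our lower bound shows that it cannot be improved.
\end{itemize}
The exponent $C_0$ given by our proof is large, so the first result is a complexity bound and not yet a practical solver.

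Several of our tools are borrowed. Thom and Palm \cite{ThomPalm} gave a linear-time projection onto a level set of $\ell_1/\ell_2$, which also rests on a search for a soft threshold. Median search over breakpoints goes back to Brucker \cite{Brucker}. The lower bound uses the component counting method of Ben-Or \cite{BenOr}. Grouping data on geometric scales and summing through moments is familiar from the fast multipole method \cite{GR}.

The paper is arranged as follows. Section~\ref{sec:prop} shows that the nonzero entries of a proximal point form at most two regular blocks. Section~\ref{sec:hp} settles the complexity for $h_p$. Section~\ref{sec:gen} treats $h_{a,b,p}$, and Section~\ref{sec:con} concludes.

\section{Ratios of Norms and their Proximity Operators}\label{sec:prop}
We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\ve$ for the vector of ones. The set of nonnegative unit vectors is $\Sp$. A function on an interval is \emph{quasiconcave} if its superlevel sets are intervals. Throughout, $f=h_{a,b,p}$. The letter $C$ and all implied constants depend only on $a,b,p$.

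We count arithmetic operations and comparisons of real numbers at unit cost, and algorithms may use real constants. In Section~\ref{sec:hp} we also allow the extraction of a specified real root of a nonzero univariate polynomial of bounded degree. This includes fixed rational powers. In Section~\ref{sec:gen} we allow $\exp$ and $\log$ instead, so that $f$ can be evaluated for real exponents.

\subsection{Properties}
Away from the origin, $1\le f\le n^{p/a}$. Hence $F$ is lower semicontinuous and coercive, and it has a minimizer. Multiplying $\vx$ and $\vu$ by $\sqrt\rho$ and changing signs, we may assume that
$$
\rho=1\quad\text{and}\quad\vx\in\R^n_+.
$$
Taking absolute values of the entries of $\vu$ then does not increase $F$, so we consider only minimizers in $\R^n_+$. The WRD procedure rests on the identity
\begin{equation}\label{eq:wrd}
F(r\vw)-F(\vzero)=\tfrac12(r-\langle\vx,\vw\rangle)^2+G(\vw),\qquad r>0,\ \vw\in\Sp.
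\end{equation}

\begin{lemma}\label{lem:basic}
Let $\vu\ne\vzero$ be a minimizer of $F$. Put $\alpha=pf(\vu)/\|\vu\|_a^a$ and $\beta=pf(\vu)/\|\vu\|_b^b$.
\begin{itemize}
\item[(i)] If $x_i>x_j$, then $u_i\ge u_j$.
\item[(ii)] $\sqrt2\le\|\vu\|_2\le\|\vx\|_2$.
\item[(iii)] If $u_i>0$, then $x_i=u_i+\alpha u_i^{a-1}-\beta u_i^{b-1}$. If $u_i=0$, then $x_i\le\alpha$ when $a=1$, and $x_i=0$ when $a>1$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) is the exchange argument of \cite{JPS}: swapping $u_i$ and $u_j$ changes $F$ by $(x_i-x_j)(u_i-u_j)$. For (ii), let $\vw=\vu/\|\vu\|_2$. By \eqref{eq:wrd}, $\|\vu\|_2=\langle\vx,\vw\rangle$ and $0\ge G(\vw)\ge1-\frac12\|\vu\|_2^2$. The equation in (iii) says that $\partial F/\partial u_i=0$. At $u_i=0$ the right partial derivative must be nonnegative. It equals $\alpha-x_i$ if $a=1$, and $-x_i$ if $a>1$.
\end{proof}

\subsection{Reformulation}
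Suppose that $x_1>\dots>x_n>0$ and that $\vu\neq\vzero$ is a minimizer. By Lemma~\ref{lem:basic}, its support is an initial segment of $[n]$. On the support, the numbers $y_i=\log u_i$ decrease strictly and satisfy
\begin{equation}\label{eq:E}
E(y_i)=x_i,\qquad\text{where}\quad E(y)=e^y+\alpha e^{(a-1)y}-\beta e^{(b-1)y}.
\end{equation}
This equation can have several solutions for each $i$, so $\alpha$ and $\beta$ alone do not determine $\vu$.

A \emph{block} is a set $\{l,\dots,l'\}$ of consecutive indices. A block in the support is \emph{regular} if it has at most four elements, or if $E'$ is positive and quasiconcave on $[y_{l'-1},y_{l+1}]$.

\begin{theorem}\label{thm:blocks}
Let $x_1>\dots>x_n>0$, and let $\vu\ne\vzero$ be a minimizer of $F$.
\begin{itemize}
\item[(i)] If $a\le1$ or $b\ge2$, then every block in the support of $\vu$ is regular.
\item[(ii)] If $1<a<b<2$, then the support is $[n]$, and $[k]$ and $[n]\setminus[k]$ are both regular for some $k\in[n]$.
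\end{itemize}
\end{theorem}
\begin{proof}
Consider a block $\{l,\dots,l'\}$ in the support with at least five elements. By the mean value theorem, $E'$ is positive at a point of $(y_{l'},y_{l'-1})$ and at a point of $(y_{l+1},y_l)$. Hence the block is regular whenever $E'$ is quasiconcave on $[y_{l'},y_l]$. We have
\begin{equation}\label{eq:E2}
e^{(1-b)y}E''(y)=e^{(2-b)y}+\alpha(a-1)^2e^{(a-b)y}-\beta(b-1)^2.
\end{equation}

Case $b\ge2$. The right side of \eqref{eq:E2} is nonincreasing, so $E'$ is quasiconcave on $\R$.

Case $a\le1\le b<2$. The function
$$
e^{-y}E'(y)=1-\alpha(1-a)e^{(a-2)y}-\beta(b-1)e^{(b-2)y}
$$
is nondecreasing, and it is positive at a point below $y_{l'-1}$. So $E'$ is positive and increasing on $[y_{l'-1},\infty)$.

Case $b<1$. The function $e^{(1-a)y}E'(y)=e^{(2-a)y}-\alpha(1-a)+\beta(1-b)e^{(b-a)y}$ is increasing. So $E'>0$, and therefore $E>0$, on $[y_{l'-1},\infty)$. Since
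$$
E''(y)-(1-b)^2E(y)=b(2-b)e^y+\alpha\big((1-a)^2-(1-b)^2\big)e^{(a-1)y}>0,
$$
the function $E'$ is also increasing there. This proves (i).

Case $1<a<b<2$. The support is $[n]$ by Lemma~\ref{lem:basic}(iii). The right side of \eqref{eq:E2} is convex and tends to $+\infty$ in both directions, so $\{E''<0\}$ is a bounded interval. Let $y^\dagger$ be its right endpoint, or any number if the interval is empty. Then $E'$ is quasiconcave on both $(-\infty,y^\dagger]$ and $[y^\dagger,\infty)$. Hence $\{i:y_i\ge y^\dagger\}$ and its complement are regular. If one of them is empty, take $k=n$.
\end{proof}

\section{The Proximity Operator of $h_p$}\label{sec:hp}
In this section $(a,b)=(1,2)$, and $\vx\in\R^n_+$ need not be sorted. We write
$$
H_{\vx}(t)=\sum_{i=1}^n(x_i-t)_+^2.
$$
The first subsection gives the algorithms. The second describes the points that are mapped to the origin when $p<2$. The third shows that recognizing these points already costs $\Omega(n\log n)$.

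\subsection{Exact computation}
Assume $\vx\ne\vzero$. Let $M$ be its largest entry, and let $M'$ be the largest element of $\{0\}\cup\{x_i:x_i<M\}$. For $0\le t<M$, put
$$
B(t)=\sqrt{H_{\vx}(t)},\qquad \vw(t)=\frac{(\vx-t\ve)_+}{B(t)},\qquad s(t)=\|\vw(t)\|_1,\qquad r(t)=\langle\vx,\vw(t)\rangle,
$$
and let $g(t)=G(\vw(t))$ and $\chi(t)=t\,r(t)s(t)^{1-p}$. These functions are continuous.

\begin{lemma}\label{lem:path}
The following statements hold.
\begin{itemize}
\item[(i)] A nonzero minimizer of $F$ is either a multiple of $\vw(t)$ for some $t\in[0,M']$, or is supported on $\{i:x_i=M\}$.
\item[(ii)] The function $g$ is nonincreasing on intervals where $\chi\le p$, and nondecreasing on intervals where $\chi\ge p$.
\item[(iii)] If $p\ge2$, then $\chi$ is increasing.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i). By Lemma~\ref{lem:basic}, $x_i=(1-\beta)u_i+\alpha$ on the support and $x_i\le\alpha$ off it. If $\beta<1$, then $\vu$ is a multiple of $\vw(\alpha)$, and $\vw(t)$ is constant on $[M',M)$. Let $\beta\ge1$, and suppose that $u_j>0$ and $x_j<x_i$. Then $u_i\ge u_j$, so $x_i-x_j=(1-\beta)(u_i-u_j)\le0$, a contradiction.

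Item (ii). Suppose that $t$ is not an entry of $\vx$, and let $k$ entries exceed $t$. From $B'=-s$, $(sB)'=-k$ and $r=B+ts$ we get
$$
s'=(s^2-k)/B\le0,\qquad r'=ts',\qquad g'=(s^p-r^2/2)'=s^{p-1}(p-\chi)s'.
$$

Item (iii). We have $(r/s)'=-Bs'/s^2\ge0$. In $\chi=t\cdot(r/s)\cdot s^{2-p}$, the last two factors are therefore positive and nondecreasing.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p>0$ be rational. A point of $\prox_{\frac1\rho h_p}(\vx)$ can be computed exactly in $O(n\log n)$ operations, and in $O(n)$ operations if $p\ge2$.
\end{theorem}
\begin{proof}
By \eqref{eq:wrd}, it suffices to minimize $G$ over the two families of directions in Lemma~\ref{lem:path}(i), and then to perform the $r$-step and the $d$-step.

Let $\mu$ entries equal $M$. For unit vectors supported on these entries, $G=s^p-M^2s^2/2$, where $s=\|\vw\|_1$ ranges over $[1,\sqrt\mu]$. The best $s$ is found in $O(1)$ operations. A corresponding vector with $\mu-1$ equal entries is found from a quadratic equation.

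It remains to minimize $g$ on $[0,M']$. Consider a subinterval whose interior contains no entry of $\vx$. Let $k,S,Q$ be the number, the sum and the sum of squares of the entries above its interior. On this subinterval, $B^2=Q-2St+kt^2$, $sB=S-kt$ and $rB=Q-St$. The equation $\chi=p$ becomes
\begin{equation}\label{eq:root}
t(Q-St)(S-kt)^{1-p}(Q-2St+kt^2)^{(p-2)/2}=p.
\end{equation}
Raising to a power and clearing denominators gives a polynomial equation of bounded degree. It is not an identity, because it fails at $t=0$. By Lemma~\ref{lem:path}(ii), $g$ attains its minimum on the subinterval at an endpoint or at a root. Sorting and prefix sums now give the bound $O(n\log n)$.

Let $p\ge2$. We maintain an interval $[t_-,t_+]$, initially $[0,M']$, that contains a minimizer of $g$. We keep a list of the entries in $(t_-,t_+)$, and the values $k,S,Q$ for the entries that are at least $t_+$. A median $t$ of the list \cite{Blum} and the value $\chi(t)$ are computed in time proportional to the length of the list. Set $t_-=t$ if $\chi(t)\le p$, and $t_+=t$ otherwise. By Lemma~\ref{lem:path}(ii) and (iii), a minimizer is retained. Each round removes at least half of the list. After $O(n)$ operations the list is empty, and one equation \eqref{eq:root} remains.
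\end{proof}

For $p=2$, equation \eqref{eq:root} is the quadratic equation of \cite{JPS}, and for $p=1$ it leads to a quartic. The bound $O(n)$ is optimal, since the output has $n$ entries.

\subsection{The points mapped to the origin}
\begin{proposition}\label{prop:zero}
Let $0<p<2$, $\gamma=2p/(2-p)$ and $\kappa=\frac12(2-p)^2(p/\sqrt2)^\gamma$. Then $\vzero\in\prox_{h_p}(\vx)$ if and only if $H_{\vx}(t)\le\kappa t^{-\gamma}$ for all $t>0$.
\end{proposition}
\begin{proof}
By \eqref{eq:wrd}, the origin is a minimizer if and only if $\langle\vx,\vw\rangle\le\sqrt2\|\vw\|_1^{p/2}$ for all $\vw\in\Sp$. The concave function $\sqrt2s^{p/2}$ is the minimum of its tangent lines:
$$
\sqrt2s^{p/2}=\min_{t>0}\big(ts+\sqrt\kappa\,t^{-\gamma/2}\big).
$$
So the condition is that $\langle\vx-t\ve,\vw\rangle\le\sqrt\kappa\,t^{-\gamma/2}$ for all $t>0$ and $\vw\in\Sp$. The positive part of the maximum of the left side over $\vw$ is $\sqrt{H_{\vx}(t)}$.
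\end{proof}

For $h_1$ and general $\rho$, the condition reads $2\rho t\|(\vx-t\ve)_+\|_2\le1$ for all $t>0$. This replaces the sufficient condition $\|\vx\|_2\le\sqrt{2/\rho}$ of \cite[Theorem 4.3]{JPS} by an exact one.

\subsection{Linear time is impossible for $p<2$}
We first construct a vector for which the inequality of Proposition~\ref{prop:zero}, after rescaling, is tight at many points.

\begin{lemma}\label{lem:touch}
Fix $\gamma>0$. For large $m$, let $\Delta=1/(2m)$ and $t_j=\frac12+j\Delta$, $0\le j\le m$. There are a positive multiple $\psi$ of $t^{-\gamma}$ and a positive vector $\vx$ with $O(m)$ entries such that:
\begin{itemize}
\item[(i)] $H_{\vx}\le\psi$ on $(0,\infty)$, with equality at $t_0,\dots,t_m$;
\item[(ii)] each midpoint $t_j+\Delta/2$, $0\le j<m$, is an entry of $\vx$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K$ be a large integer. Below, $o(1)$ refers to $\min\{K,m\}\to\infty$ and is uniform in $j$. Put
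$$
\psi(t)=4Km\gamma^{-2}t^{-\gamma},\qquad \nu=-\psi'''/2>0,\qquad N_j=\Delta\,\nu(t_j).
$$
Then $K\le N_j\le CK$, and $\Delta\,\nu=N_j(1+o(1))$ on $[t_j,t_{j+1}]$. Define
$$
k_j=\left\lfloor\tfrac12\psi''(t_j)-\tfrac27N_j\right\rfloor,\qquad d_j=\tfrac12\psi''(t_j)-k_j=N_j\left(\tfrac27+o(1)\right),
$$
and $P_j(t)=\psi(t_j)+\psi'(t_j)(t-t_j)+k_j(t-t_j)^2$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\psi(t)-P_j(t)=d_j(t-t_j)^2-\int_{t_j}^t(t-y)^2\nu(y)\,dy.
\end{equation}
We shall choose the entries so that
\begin{equation}\label{eq:Pj}
P_j(t)=\sum_{i:\,x_i\ge t_j}(x_i-t)^2,\qquad 0\le j\le m.
\end{equation}

Since $\psi''(1)/2>2Km$ and $N_m\le CK$, we have $k_m\ge Km$ for large $m$. Take $Km$ entries equal to $1+2/\gamma$ and $k_m-Km$ entries equal to $1$. Comparing values and two derivatives at $t=1$ verifies \eqref{eq:Pj} for $j=m$.

For $j<m$, write $t=t_j+\Delta\tau$. By \eqref{eq:taylor},
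$$
P_j(t)-P_{j+1}(t)=d_{j+1}(t-t_{j+1})^2-d_j(t-t_j)^2+\int_{t_j}^{t_{j+1}}(t-y)^2\nu(y)\,dy.
$$
After division by $N_j\Delta^2$, this polynomial in $\tau$ converges coefficientwise to
$$
\tfrac27(1-2\tau)+\tau^2-\tau+\tfrac13=\left(\tau-\tfrac{11}{14}\right)^2+\tfrac1{588}.
$$
Since $N_j\to\infty$, we may write
$$
P_j(t)-P_{j+1}(t)=\Delta^2\left(\tau-\tfrac12\right)^2+q\Delta^2\big((\tau-\bar\tau)^2+\sigma^2\big),
$$
where $q=k_j-k_{j+1}-1=N_j(1+o(1))$ is an integer, $\bar\tau=\frac{11}{14}+o(1)$, and $\sigma=588^{-1/2}+o(1)$. Let $q_1=\lfloor q/2\rfloor$ and $q_2=q-q_1$. In the coordinate $\tau$, place one entry at $\frac12$, place $q_1$ entries at $\bar\tau-\sigma\sqrt{q_2/q_1}$, and place $q_2$ entries at $\bar\tau+\sigma\sqrt{q_1/q_2}$. The last $q$ entries have mean $\bar\tau$ and variance $\sigma^2$. So the sum of $(x_i-t)^2$ over the new entries is $P_j-P_{j+1}$. All of them have $0<\tau<\frac56$, because $\frac{11}{14}+588^{-1/2}<\frac56$. Telescoping proves \eqref{eq:Pj}, and hence $H_{\vx}(t_j)=\psi(t_j)$.

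It remains to check $H_{\vx}\le\psi$. For $t=t_j+\Delta\tau$ with $j<m$ and $0\le\tau\le\frac56$, equations \eqref{eq:Pj} and \eqref{eq:taylor} give
$$
\psi-H_{\vx}\ge\psi-P_j\ge N_j\Delta^2\tau^2\left(\tfrac27-\tfrac5{18}-o(1)\right)\ge0.
$$
For $\frac56\le\tau\le1$ we have $H_{\vx}=P_{j+1}$, and for $t\le t_0$ we have $H_{\vx}=P_0$. These two cases follow from \eqref{eq:taylor}, which shows that $P_i\le\psi$ on $(0,t_i]$ for each $i$. For $t\ge1$, the function $t^\gamma H_{\vx}(t)=Km\,t^\gamma(1+2/\gamma-t)_+^2$ is largest at $t=1$, where $H_{\vx}=\psi$.

Finally, fix $K$ large enough. The number of entries is $k_0\le\psi''(1/2)/2=O(m)$.
\end{proof}

We use the following bound of Milnor \cite{Milnor}: a subset of $\R^N$ defined by polynomial equations of degree at most $q$ has at most $q(2q-1)^{N-1}$ connected components.

\begin{theorem}\label{thm:lower}
Let $0<p<2$ be rational and let $\rho>0$. Every deterministic algorithm that returns a point of $\prox_{\frac1\rho h_p}(\vx)$ for all $\vx\in\R^n$ uses $\Omega(n\log n)$ operations in the worst case. The same holds for deciding whether $\vzero\in\prox_{\frac1\rho h_p}(\vx)$.
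\end{theorem}
\begin{proof}
Given a proximal point $\vu$, we can test $F(\vu)=F(\vzero)$ in $O(n)$ operations. So it suffices to treat the decision problem. Take $\psi$ and $\vx$ from Lemma~\ref{lem:touch}, with $\gamma=2p/(2-p)$ and $m=\lfloor n/C\rfloor$, and pad $\vx$ with zeros to length $n$.

For $\vz=(z_0,\dots,z_{m-1})$, let $\vx(\vz)$ be obtained by replacing the midpoint entry $t_j+\Delta/2$ with $t_0+\Delta z_j$, for each $j$. Thus $\vx=\vx(\vz^\star)$, where $z_j^\star=j+\frac12$. Put $\Psi(\vz)=\frac16\sum_j(z_j+\frac12)^3$ and
$$
W=\big\{\vz\in[0,m]^m:\ H_{\vx(\vz)}\le\psi\text{ on }(0,\infty),\ \ \Psi(\vz)\ge\Psi(\vz^\star)\big\}.
$$
Since $H_{\lambda\vx}(\lambda t)=\lambda^2H_{\vx}(t)$, a fixed rescaling turns $H_{\vx(\vz)}\le\psi$ into the condition of Proposition~\ref{prop:zero}. Membership in $W$ is therefore decided by one call to the algorithm and $O(n)$ further operations.

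We claim that $\vz^\star$ is an isolated point of $W$. Let $\vz^\star+\bm\delta\in W$ with $\|\bm\delta\|_\infty<\frac12$. At $\vz^\star$ the inequality at $t_l$ is an equality. Expanding the squares and dropping the terms $\delta_j^2$ gives
$$
\phi_l(\bm\delta):=\sum_{j\ge l}\left(j+\tfrac12-l\right)\delta_j\le0,\qquad 0\le l<m.
$$
These linear forms are triangular, hence independent. Their sum is $\frac12\sum_j(j+1)^2\delta_j=\langle\nabla\Psi(\vz^\star),\bm\delta\rangle$. So there are $c_m,C_m>0$ with
$$
0\le\Psi(\vz^\star+\bm\delta)-\Psi(\vz^\star)\le-\sum_l|\phi_l(\bm\delta)|+C_m\|\bm\delta\|_2^2\le-c_m\|\bm\delta\|_2+C_m\|\bm\delta\|_2^2.
$$
For small $\bm\delta$ this forces $\bm\delta=\vzero$, proving the claim. Since $W$ is permutation invariant, it has at least $m!$ connected components.

We finish as in \cite{BenOr}. Suppose that $T\ge m$ operations suffice to decide membership in $W$, and introduce a variable for the result of each. The graph of each operation, including root extraction, is one of finitely many fixed semialgebraic sets. Hence $W$ is the union of the projections of at most $C^T$ sets, each defined by a conjunction of $O(T)$ polynomial equations and inequalities of bounded degree in $O(T)$ variables. Replace $P>0$ by $v^2P=1$ and $P\ge0$ by $P=v^2$, with a new variable $v$ each time. Milnor's bound then gives $m!\le C^T$ for a larger $C$. Thus $T=\Omega(n\log n)$.
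\end{proof}

\section{The Proximity Operator of $h_{a,b,p}$}\label{sec:gen}
For general exponents, equation \eqref{eq:E} is nonlinear in $u_i$, and three sums no longer describe a block. In the first subsection we show that the inverse of $E$ is analytic on a regular block, with bounds that do not depend on $\alpha$ and $\beta$. In the second we use these bounds to describe a block by polylogarithmically many power sums.

\subsection{Special case: a single regular block}
\begin{lemma}\label{lem:inverse}
Let $E$ have the form \eqref{eq:E}, with $E'$ positive and quasiconcave on $[y_-,y_+]$. Let $Y$ be the inverse of $E$ on this interval, and put
$$
d(\xi)=\min\{\xi-E(y_-),\,E(y_+)-\xi\}.
$$
There are $c_0\in(0,1)$ and $C$, depending only on $a$ and $b$, such that the following hold for every $y\in(y_-,y_+)$.
\begin{itemize}
\item[(i)] If $\delta_0=\min\{1,y-y_-,y_+-y\}$ and $|y'-y|\le\delta_0$, then $|E(y')-E(y)|\le C\,d(E(y))\,|y'-y|/\delta_0$.
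\item[(ii)] $Y$ extends holomorphically to the disc $|\xi-E(y)|<c_0d(E(y))$, and $|Y(\xi)-y|\le1$ there.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the real span of the functions $e^{\lambda z}$ with $\lambda\in\{1,a-1,b-1\}\setminus\{0\}$, so that $E'\in\mathcal V$. We first show that, for $h\in\mathcal V$ and a real interval $I$ of length $\delta\in(0,1]$ with endpoint $y$,
\begin{equation}\label{eq:remez}
\max_{z\in\mathbb C,\ |z-y|\le\delta}|h(z)|\le\frac C\delta\int_I|h|.
\end{equation}
The space $\mathcal V$ is translation invariant, so let $y=0$. Put $N=\dim\mathcal V$. Since Vandermonde matrices are invertible, $\mathcal V$ has a basis $\phi_j(z)=z^j+O(z^N)$, $0\le j<N$. The functions $\delta^{-j}\phi_j(\delta z)$, read as $z^j$ at $\delta=0$, are continuous in $(\delta,z)$. For each $\delta\in[0,1]$ they are linearly independent on $[0,1]$ and on $[-1,0]$. Compactness in $\delta$ and in the normalized coefficient vector gives \eqref{eq:remez}.

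Item (i). Apply \eqref{eq:remez} to $E'$ on $[y-\delta_0,y]$ and on $[y,y+\delta_0]$. The smaller of the two integrals is at most $d(E(y))$.

Item (ii). By quasiconcavity, $0<E'\le E'(y)$ on at least one of $[y_-,y]$ and $[y,y_+]$. Call this interval $I$, and put $\delta=\min\{1,|I|\}$. Then
\begin{equation}\label{eq:dist}
d(E(y))\le\int_IE'\le C\delta E'(y).
\end{equation}
This is clear if $|I|\le1$. Otherwise each point of $I$ lies in a unit subinterval of $I$. Equivalence of norms on $\mathcal V$ then bounds each exponential term of $E'$ by $CE'(y)$ throughout $I$. The exponents are nonzero, so termwise integration gives \eqref{eq:dist}.

By \eqref{eq:remez}, $|E'(z)|\le CE'(y)$ for $|z-y|\le\delta$. The Schwarz lemma gives $|E'(z)-E'(y)|\le E'(y)/2$ for $|z-y|\le\delta':=\delta/(2C+2)$. Let $|\xi-E(y)|<\delta'E'(y)/2$. Rouch\'e's theorem, applied to $E(z)-\xi$ and $E'(y)(z-y)$, shows that $E(z)=\xi$ has exactly one solution with $|z-y|<\delta'$, and that it is simple. This solution is holomorphic in $\xi$, and it agrees with the real analytic function $Y$ near $E(y)$. Now \eqref{eq:dist} gives (ii).
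\end{proof}

\subsection{General case: the proximity operator of $h_{a,b,p}$ on $\R^n$}
We first remove ties and zeros. Sort $\vx$ in descending order, and take the least integer $L_0\ge2$ with $n,\|\vx\|_2,1/\varepsilon\le e^{L_0}$. Add $(n+1-i)e^{-6L_0}$ to $x_i$. This moves $\vx$ by at most $e^{-4L_0}$. If $F(\vu)\le F(\vzero)$ for either the old or the new objective, then the two objectives differ at $\vu$ by at most $e^{-4L_0}(e^{L_0}+2)\le\varepsilon/4$. With $L=6L_0$, we may therefore assume
\begin{equation}\label{eq:normal}
n\le e^L,\qquad\|\vx\|_2\le e^L,\qquad x_i-x_{i+1}\ge e^{-L}\quad(i\in[n],\ x_{n+1}:=0),
\end{equation}
and it suffices to find $\vu$ with $F(\vu)\le F(\vzero)$ and $F(\vu)\le\min F+e^{-L}$.

For each $k\in[n]$ we define a \emph{pattern}. It consists of the block $[k]$ if $a\le1$ or $b\ge2$, and of the blocks $[k]$ and $[n]\setminus[k]$ otherwise. If its blocks cover $[n']$, put
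$$
\Phi(\vz)=F(e^{z_1},\dots,e^{z_{n'}},0,\dots,0),\qquad\vz\in\R^{n'}.
$$

\begin{lemma}\label{lem:pattern}
There is a constant $C_1\ge1$ such that the following holds with $\Lambda=C_1L$. If $\vu\neq\vzero$ is a minimizer, then some pattern has regular blocks, and the vector $\vy=(\log u_i)_{i\le n'}$ satisfies
$$
\|\vy\|_\infty\le\Lambda\quad\text{and}\quad\Phi(\vy)\le\min F+e^{-2L}.
$$
Moreover, $|E'|\le e^{CL}$ on $[-\Lambda,\Lambda]$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:basic} gives $n^{-1/2}\le u_1\le e^L$. Hence $\alpha,\beta\le e^{CL}$, which gives the bound on $E'$. If $1<a<b<2$, then $e^{-L}\le x_i\le u_i+\alpha u_i^{a-1}$. So $u_i\ge e^{-CL}$ for all $i$, and Theorem~\ref{thm:blocks}(ii) supplies the pattern.

Otherwise, let $k$ count the entries with $u_i\ge e^{-\Lambda}$. The block $[k]$ is regular by Theorem~\ref{thm:blocks}(i). Set the other entries to zero. This raises the quadratic term of $F$ by at most $ne^{L-\Lambda}$, does not increase $\|\vu\|_a$, and multiplies $\|\vu\|_b^b$ by at least $1-n^{1+b/2}e^{-b\Lambda}$. Since $f\le n^{p/a}$, the total increase of $F$ is at most $e^{-2L}$ for large $C_1$.
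\end{proof}

Fix a pattern. The \emph{core} of a block $\{l,\dots,l'\}$ with at least five elements is $\{l+2,\dots,l'-2\}$. Smaller blocks have no core. For a block with a core, write
$$
y_-=y_{l'-1},\qquad y_+=y_{l+1},\qquad d(\xi)=\min\{\xi-x_{l'-1},\,x_{l+1}-\xi\}.
$$
On the core, $e^{-L}\le d(x_i)\le e^L$. Split the core at the midpoint of $[x_{l'-1},x_{l+1}]$, and then according to the integer part of $\log d(x_i)/\log(1+c_0/8)$. This gives $O(L)$ \emph{groups} $J$ of consecutive indices. They depend only on $\vx$ and the pattern, and are found by binary search. If $\xi_J$ is the first entry of $\vx$ in $J$, then
\begin{equation}\label{eq:group}
|x_i-\xi_J|\le R_J/4\quad(i\in J),\qquad\text{where }R_J=c_0d(\xi_J)/2.
\end{equation}

Let $\Theta=\{\Lambda(1-c_2/\Lambda)^j:0\le j\le C_2L^2\}$, where $c_2$ is a small constant and $C_2$ a large one. An \emph{anchor} for $J$ is an expression $\hat y=y_-+\theta$ or $\hat y=y_+-\theta$ with $\theta\in\Theta$. It is \emph{admissible} if
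\begin{equation}\label{eq:adm}
y_-\le\hat y\le y_+\quad\text{and}\quad|E(\hat y)-\xi_J|\le R_J/4.
\end{equation}

\begin{lemma}\label{lem:anchor}
For the minimizer and pattern of Lemma~\ref{lem:pattern}, every group $J$ has an admissible anchor. For any admissible anchor, the expansion $Y(E(\hat y)+R_J\zeta)=\hat y+\sum_{\nu\ge1}q_\nu\zeta^\nu$ has $|q_\nu|\le1$. For every $D\ge1$, the numbers
\begin{equation}\label{eq:series}
z_i=\hat y+\sum_{\nu=1}^Dq_\nu\left(\frac{x_i-E(\hat y)}{R_J}\right)^\nu,\qquad i\in J,
\end{equation}
satisfy $|z_i-y_i|\le2^{-D}$.
\end{lemma}
\begin{proof}
Let $y=Y(\xi_J)$ and $\tau=\min\{y-y_-,y_+-y\}$. By \eqref{eq:normal} and Lemma~\ref{lem:pattern}, $e^{-CL}\le\tau\le\Lambda$. If $C_2$ is large in terms of $c_2$, some $\theta\in\Theta$ satisfies $(1-c_2/\Lambda)\tau\le\theta\le\tau$. Measuring $\theta$ from the endpoint nearer to $y$ gives an anchor in $[y_-,y_+]$ with $|\hat y-y|\le c_2\min\{1,\tau\}$. By Lemma~\ref{lem:inverse}(i), it is admissible if $c_2$ is small.

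Any admissible anchor has $d(E(\hat y))>d(\xi_J)/2$. So the disc of Lemma~\ref{lem:inverse}(ii) about $E(\hat y)$ has radius greater than $R_J$, and Cauchy's estimates give $|q_\nu|\le1$. By \eqref{eq:group} and \eqref{eq:adm}, the quotient in \eqref{eq:series} has modulus at most $\frac12$. The tail of the series is thus at most $2^{-D}$.
\end{proof}

The last ingredient is a decision procedure for polynomial systems.

\begin{lemma}[Renegar {\cite[Theorem 1.1]{Renegar}}]\label{lem:renegar}
Consider a system of $s$ polynomial equations and strict or weak inequalities, of degree at most $q\ge2$, in $N$ real unknowns. Its solvability can be decided with $(sq)^{O(N)}$ arithmetic operations and comparisons.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $0<a<b<\infty$ and $p>0$ be real, and let $f=h_{a,b,p}$. There is a deterministic algorithm that, given $\vx\in\R^n$, $\rho>0$ and $\varepsilon\in(0,1)$, returns $\vu$ with $F(\vu)\le\min F+\varepsilon$ in
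$$
O\big(n\log^{C_0}(2+n+\rho\|\vx\|_2^2+1/\varepsilon)\big)
$$
operations. The exponent $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
Assume \eqref{eq:normal}. Put $D=\lceil C_3L\rceil$ and $\eta=2^{-D}$. The constant $C_3$ is chosen last, and the factors $e^{CL}$ below do not depend on it. All exponents written $O(1)$ are absolute. We carry out Steps 1--4 for each of the $n$ patterns.

\emph{Step 1: the unknowns.} Write $E(y)=\sum_{j=1}^3A_je^{\lambda_jy}$ with $(\lambda_1,\lambda_2,\lambda_3)=(1,a-1,b-1)$. Let $\omega$ consist of the following independent real unknowns:
\begin{itemize}
\item an unknown $z_i$, standing for $y_i$, for each of the at most eight indices of the pattern outside the cores (these include the indices of $y_\pm$);
\item six unknowns $v_j^\pm$, standing for $A_je^{\lambda_jy_\pm}$, for each core.
\end{itemize}
There are at most $20$ of them. For the minimizer and pattern of Lemma~\ref{lem:pattern}, denote the intended values by $\omega^\star$.

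For an anchor $\hat y=y_\pm\mp\theta$, define the linear forms
$$
E_\nu(\omega)=\sum_{j=1}^3v_j^\pm\lambda_j^\nu e^{\mp\lambda_j\theta},\qquad\nu\ge0,
$$
so that $E_\nu(\omega^\star)=E^{(\nu)}(\hat y)$. Define $q_\nu(\omega)$ by requiring that $Z=\sum_{\nu\ge1}q_\nu\zeta^\nu$ solve $\sum_{\nu\ge1}E_\nu Z^\nu/\nu!=R_J\zeta$ as a formal series. By Lagrange inversion, $E_1^{2\nu-1}q_\nu$ is a polynomial in $\omega$ of degree at most $\nu-1$. For $\nu\le D$ these polynomials are computed in $L^{O(1)}$ operations. From now on, \eqref{eq:adm} and \eqref{eq:series} are read in terms of $\omega$, with $E_0$ in place of $E(\hat y)$.

\emph{Step 2: choosing the anchors.} Order the anchors of each group once and for all. The first admissible anchor of every group is determined by the signs of $O(L^3)$ affine functions of $\omega$. In dimension at most $20$, these functions have $L^{O(1)}$ sign vectors. We list the sign vectors by adding one function at a time and applying Lemma~\ref{lem:renegar}, and we discard those for which some group has no admissible anchor. This yields $L^{O(1)}$ \emph{selections} of one anchor per group.

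For each selection, let $\mathcal A$ be the set of $\omega$ such that $|z_i|\le\Lambda$ outside the cores and, for every group,
$$
\eqref{eq:adm}\text{ holds},\qquad E_1>0,\qquad|q_\nu|\le1\quad(1\le\nu\le D).
$$
Formula \eqref{eq:series} defines a vector $\vz(\omega)\in\R^{n'}$ on $\mathcal A$. For every $\omega\in\mathcal A$, whether or not it comes from a minimizer, $\|\vz(\omega)\|_\infty\le\Lambda+1$. On this cube, differentiation shows that $\Phi$ is $e^{CL}$-Lipschitz in the maximum norm. If a nonzero minimizer exists, Lemmas~\ref{lem:pattern} and~\ref{lem:anchor} therefore give a pattern and a listed selection with $\omega^\star\in\mathcal A$ and
\begin{equation}\label{eq:complete}
\Phi(\vz(\omega^\star))\le\min F+e^{-2L}+e^{CL}\eta.
\end{equation}

\emph{Step 3: a rational objective.} Add two unknowns $\sigma_a,\sigma_b$ with $|\sigma_a|,|\sigma_b|\le\Lambda+2+L/a$. Let $T$ be a Taylor polynomial of $\exp$, of degree $O(L)$, with $|T(z)e^{-z}-1|\le\eta$ on an interval $[-CL,CL]$ containing all the arguments below. Impose
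\begin{equation}\label{eq:sigma}
T(c\sigma_c)=\sum_{i\le n'}T(cz_i(\omega)),\qquad c\in\{a,b\},
\end{equation}
and define
$$
\widetilde\Phi=\tfrac12\|\vx\|_2^2+\sum_{i\le n'}\Big(\tfrac12T(2z_i(\omega))-x_iT(z_i(\omega))\Big)+T\big(p(\sigma_a-\sigma_b)\big).
$$
For each $\omega\in\mathcal A$, the intermediate value theorem gives a solution of \eqref{eq:sigma} in the allowed range. Every such solution satisfies $|\sigma_c-\frac1c\log\sum_ie^{cz_i(\omega)}|\le C\eta$. Hence, at every feasible point,
\begin{equation}\label{eq:sound}
|\widetilde\Phi-\Phi(\vz(\omega))|\le e^{CL}\eta.
\end{equation}

The sums over $i$ can be formed without visiting their terms. Within a group, each summand is one and the same polynomial of degree $O(L^2)$, evaluated at $x_i$. Its coefficients are rational functions of $\omega$ whose denominators are powers of that group's $E_1$. We therefore need only the power sums $\sum_{i\in J}x_i^\nu$ with $\nu=O(L^2)$. Each is a difference of two prefix sums, and one table of prefix sums, built in $O(nL^2)$ operations, serves all patterns. After clearing the positive denominators, the constraints and an inequality $\widetilde\Phi\le v$ form a system of $L^{O(1)}$ polynomial conditions of degree $L^{O(1)}$ in at most $22$ unknowns. It is written down in $L^{O(1)}$ operations.

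\emph{Step 4: minimization.} Discard the selection if its constraints are infeasible. Otherwise $|\widetilde\Phi|\le e^{CL}$ on the feasible set. Bisection with Lemma~\ref{lem:renegar} finds, in $O(L)$ rounds, a value $v\le\inf\widetilde\Phi+\eta$ for which $\widetilde\Phi\le v$ is feasible.

\emph{Step 5: recovering a vector.} If no selection is left, the origin is the minimizer, and we return it. Otherwise take the pattern and selection with the least $v$, and keep the constraint $\widetilde\Phi\le v$. The vector $\vz(\omega)$ is determined by $O(L^2)$ rational functions of $\omega$: the entries outside the cores and the anchors, which lie in $[-\Lambda,\Lambda]$; the numbers $(\xi_J-E_0)/R_J\in[-\frac14,\frac14]$; and the numbers $q_\nu\in[-1,1]$. Bisect their ranges one after another. Each time, keep a feasible half as a new constraint. In $L^{O(1)}$ operations we obtain numbers in these ranges that are within $\eta$ of the values at one common feasible point.

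Substituting these numbers into \eqref{eq:series} costs $O(nL)$ operations. It gives a vector $\bar\vz$ with $\|\bar\vz\|_\infty\le\Lambda+1$ and, at that feasible point,
$$
\|\bar\vz-\vz(\omega)\|_\infty\le\eta\Big(1+\sum_{\nu\ge1}2^{-\nu}+\sum_{\nu\ge1}\nu2^{1-\nu}\Big)=6\eta.
$$
If a nonzero minimizer exists, then \eqref{eq:complete}, \eqref{eq:sound} and the choice of $v$ give
$$
\Phi(\bar\vz)\le\min F+e^{-2L}+e^{CL}\eta\le\min F+e^{-L}
$$
for large $C_3$. Let $\vw$ be the direction of $(e^{\bar z_1},\dots,e^{\bar z_{n'}},0,\dots,0)$. By \eqref{eq:wrd}, the $r$-step and the $d$-step return $\vu$ with $F(\vu)\le\min\{\Phi(\bar\vz),F(\vzero)\}$. This also covers the case in which the origin is the only minimizer. The total cost, including sorting, is $nL^{O(1)}$.
\end{proof}

Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[ht]
\caption{Computing the proximity operator of $h_{a,b,p}$}\label{alg}
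\begin{algorithmic}[1]
\State \textbf{Input:} $\vx\in\R^n$, $\rho>0$, $\varepsilon\in(0,1)$
\State Rescale, remove signs, sort and perturb $\vx$ to obtain \eqref{eq:normal}. Tabulate the prefix sums.
\For{each pattern and each of its selections} \Comment{$\vw$-step}
\State Form $\widetilde\Phi$ from the table and minimize it by bisection.
\EndFor
\State Recover $\vw$ from the best selection, or return $\vzero$ if there is none.
\State $\vu\gets\langle\vx,\vw\rangle\vw$ \Comment{$r$-step}
\State If $F(\vzero)\le F(\vu)$, set $\vu\gets\vzero$. \Comment{$d$-step}
\State \textbf{Output:} $\vu$, with the original order, signs and scale restored
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:main} measures accuracy by the objective value, because the proximity operator has jumps. For most inputs, the computed point is also close to the exact proximal point.

\begin{proposition}
Let $\rho=1$ and $\varepsilon\in(0,1)$. Let $\vx$ be uniformly distributed on an axis-parallel cube of side $\ell$ contained in $\{\|\vx\|_2\le R\}$. With probability at least $1-\delta$, the set $\{\vu\in\R^n:F(\vu)\le\min F+\varepsilon\}$ has $\ell_1$ diameter at most $2n\sqrt\varepsilon\,(1+(R+1)/\ell)/\delta$.
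\end{proposition}
\begin{proof}
Let $V(\vx)=\max_{\vu}\{\langle\vx,\vu\rangle-\frac12\|\vu\|_2^2-f(\vu)\}$. This function is convex. By Lemma~\ref{lem:basic}(ii), it is $(R+1)$-Lipschitz on the ball of radius $R+1$. Put $t=\sqrt\varepsilon$, and let $\ve_i$ be the $i$th coordinate vector. Every $\vu$ in the set satisfies $V(\vx\pm t\ve_i)\ge V(\vx)-\varepsilon\pm tu_i$. So any two of its points satisfy
$$
t|u_i-u_i'|\le V(\vx+t\ve_i)-2V(\vx)+V(\vx-t\ve_i)+2\varepsilon.
$$
The integral of the second difference over the range of $x_i$ telescopes to two integrals of first differences over intervals of length $t$. It is therefore at most $2t^2(R+1)$. Sum over $i$ and apply Markov's inequality.
\end{proof}

\section{Conclusions}\label{sec:con}
The $\vw$-step of the WRD procedure can be solved globally, to any prescribed accuracy and in nearly linear time, for every function $(\ell_a/\ell_b)^p$ with $0<a<b<\infty$ and $p>0$. The reason is that a proximal point consists of at most two regular blocks, each of which can be summarized by few power sums. For rational powers of $\ell_1/\ell_2$, the complexity of exact computation changes at $p=2$, from $\Theta(n\log n)$ to $\Theta(n)$.

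Two questions remain open here: whether the exponent $C_0$ can be made small enough for practical use, and whether a similar threshold in $p$ exists for other pairs $(a,b)$.

\end{document}
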